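# Parallelising Pipelines of Macro Tree Transducers: Work Linear in Size, Span Linear in Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast parallel-innermost term rewriting can compute a function when the rewrite system may be changed. We consider pipelines of structurally recursive systems that never inspect their accumulating parameters, that is, compositions of total deterministic macro tree transducers. Every such pipeline can be compiled into an orthogonal constructor system that computes the output $u$ from the input $t$ in $O(|t|+|u|)$ rewrite steps and in $O(\mathrm{ht}(t)+\mathrm{ht}(u))$ parallel-innermost steps, where $\mathrm{ht}$ is term height. Intermediate results enter neither bound. As a function of the input height, the second bound is optimal up to a constant factor among left-linear systems for the same function, unless one of them needs only boundedly many parallel steps. The proof gives a purely functional data structure that, after linear preprocessing, performs fixed MSO-definable jumps in the output in constant time without building it. All constants depend on the pipeline and can be very large.

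## 1 Introduction

Baudon, Fuhs and Gonnord [3,4] showed how to bound the number of parallel-innermost steps, or *span*, of a term rewrite system (TRS). Their long-term goal is automated parallelisation, for which they propose, following [1], to seek bounds in the *height* of terms. Their analysis measures the parallelism of a TRS as it is written. A parallelising compiler also needs to know the best span of any equivalent TRS, and how to reach it.

$$
\begin{array}{ll}
\mathsf{dbls}(\mathsf{Zero})\to\mathsf{Nil} & \mathsf d(\mathsf{Zero},a,y)\to\mathsf{Cons}(a,y)\\
\mathsf{dbls}(\mathsf S(x))\to \mathsf d(x,\mathsf S(\mathsf S(\mathsf{Zero})),\mathsf{dbls}(x))\qquad & \mathsf d(\mathsf S(x),a,y)\to \mathsf d(x,\mathsf S(\mathsf S(a)),y)
\end{array}
$$

*Fig. 1. Computing $[2n,\dots,4,2]$ with accumulators.*

Figure 1 shows the difference. The criterion of [3] for absence of parallelism applies to this TRS, and its span is $\Theta(n^2)$. The TRS $\mathsf{doubles}$ of [3] computes the same function with span $O(n)$. Accumulators can thus hide parallelism. So can function composition: a pipeline may turn a balanced tree into a long list, only to reduce it to a short result.

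We prove that both obstacles can always be removed, automatically, for pipelines of structurally recursive TRSs that do not inspect their accumulators. The compiled TRS has span linear in the heights of input and output, and its total number of steps is linear in their sizes. For this class, a linear bound on *sequential* time was known [10,21]. Cost-optimal parallel evaluation, by tree contraction, was known for transformations of linear size increase [22]. Our result needs no restriction on growth.

Section 2 fixes the cost model and the class of programs. Section 3 states the compilation theorem and reduces it to constant-time navigation in the output. Section 4 constructs the data structure for this navigation. Section 5 gives matching lower bounds on span and shows that matching on accumulators cannot be allowed. Related work is discussed in Section 6. Proofs not given in the text are in the appendix.

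## 2 Term Rewriting, Work and Span

We use the standard notions of term rewriting [2]. Signatures and TRSs are finite. A *tree* over $\Sigma$ is a ground term, and $\mathcal T(\Sigma)$, assumed non-empty, is the set of these trees. The size $|t|$ is the number of positions of $t$. The height $\mathrm{ht}(t)$ is the number of positions on a longest branch. A redex is *innermost* if no proper subterm is a redex. A step $s\to_{\mathsf i}s'$ contracts one innermost redex. A *parallel-innermost* step $s\rightrightarrows s'$ contracts all innermost redexes of a reducible term $s$.

**Definition 1 (Work, Span [3,5]).** For a given TRS, $\mathrm{work}(s)$ and $\mathrm{span}(s)$ are the suprema of the lengths of the $\to_{\mathsf i}$-sequences and of the $\rightrightarrows$-sequences from $s$. A TRS with a unary symbol $\mathsf{main}$ *computes* $\tau:\mathcal T(\Sigma)\to\mathcal T(\Delta)$ if the symbols of $\Sigma\cup\Delta$ are constructors and, for each $t$, every maximal $\rightrightarrows$-sequence from $\mathsf{main}(t)$ is finite and ends in $\tau(t)$.

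All our bounds concern the start terms $\mathsf{main}(t)$. We make no claim about basic terms rooted by auxiliary symbols.

A *program* is an orthogonal constructor TRS, and a *value* is a ground constructor term. In a program, the arguments of a symbol are evaluated independently, to unique normal forms, before any step at the root. So if each $s_i$ evaluates to $v_i$, then

$$
\begin{aligned}
\mathrm{work}(f(s_1,\dots,s_k))&=\textstyle\sum_i\mathrm{work}(s_i)+\mathrm{work}(f(v_1,\dots,v_k)),\\
\mathrm{span}(f(s_1,\dots,s_k))&=\max_i\mathrm{span}(s_i)+\mathrm{span}(f(v_1,\dots,v_k)).
\end{aligned}\tag{1}
$$

Moreover, $\mathrm{span}(s)\le\mathrm{work}(s)$. Our programs duplicate variables. As in [3], such a step has unit cost. Since programs are left-linear, this agrees up to a constant with its cost in an implementation that shares values.

**Definition 2 (Stage, Pipeline).** A *stage* from $\Sigma$ to $\Delta$ has a set $F$ of defined symbols of positive arity, disjoint from $\Sigma\cup\Delta$, and a unary start symbol $f_0\in F$. For each $f\in F$ and $c\in\Sigma$ it has exactly one rule

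$$f(c(x_1,\dots,x_k),y_1,\dots,y_m)\to r,\qquad r::=y_j\mid d(r,\dots,r)\mid f'(x_i,r,\dots,r),$$

where $d\in\Delta$ and $f'\in F$. A stage is terminating and orthogonal. Its function maps $t\in\mathcal T(\Sigma)$ to the normal form of $f_0(t)$, a tree over $\Delta$. A *pipeline* is a finite sequence of stages with matching signatures. We identify it with the composition of their functions.

Stages are the total deterministic *macro tree transducers* [12]. They allow mutual and nested recursion, and they may copy or discard both subtrees and accumulators. Pipelines can express the total deterministic versions of attributed, MSO, pebble and high-level (safe higher-order) tree transducers [10,11,13]. Their outputs can grow like any fixed tower of exponentials.

**Example 1.** The TRS of Fig. 1 is a stage. The following pipeline first lists the leaves of a tree with $\mathsf{flat}$ and then deletes the $\mathsf b$'s with $\mathsf{del}$:

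$$
\begin{array}{ll}
\mathsf{flat}(\mathsf{Node}(l,r))\to\mathsf{app}(l,\mathsf{app}(r,\mathsf{Nil}))\quad & \mathsf{app}(\mathsf{Node}(l,r),y)\to\mathsf{app}(l,\mathsf{app}(r,y))\\
\mathsf{flat}(\mathsf A)\to\mathsf a(\mathsf{Nil}) & \mathsf{app}(\mathsf A,y)\to\mathsf a(y)\\
\mathsf{flat}(\mathsf B)\to\mathsf b(\mathsf{Nil}) & \mathsf{app}(\mathsf B,y)\to\mathsf b(y)
\end{array}
$$

$$\mathsf{del}(\mathsf a(x))\to\mathsf a(\mathsf{del}(x))\qquad\mathsf{del}(\mathsf b(x))\to\mathsf{del}(x)\qquad\mathsf{del}(\mathsf{Nil})\to\mathsf{Nil}$$

The span of $\mathsf{del}(\mathsf{flat}(t))$ is $\Theta(|t|)$, whatever the shape of $t$.

A defined symbol of a program is a *constant-time procedure* if it evaluates to a value with bounded work on all values that meet its precondition. We describe such procedures in words. Tuples, case distinctions, tables of finite functions and calls translate directly into orthogonal constructor rules with fresh symbols. We use one data structure from the literature.

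**Proposition 1 (Catenable Deques [17]).** *Finite sequences of arbitrary values have a representation with constant-time procedures for testing emptiness, for inserting or removing an element at either end, and for concatenation.*

The implementation in [17] is purely functional and strictly evaluated, and its bounds are worst-case. It is therefore a program in our sense.

## 3 Compiling Pipelines with Cursors

Our main result is the following.

**Theorem 1 (Parallelisation of Pipelines).** *For every pipeline $\tau$, one can construct a program that computes $\tau$ and satisfies, for all inputs $t$,*

$$\mathrm{work}(\mathsf{main}(t))\in O(|t|+|\tau(t)|),\qquad \mathrm{span}(\mathsf{main}(t))\in O(\mathrm{ht}(t)+\mathrm{ht}(\tau(t))).$$

*The constants depend only on the pipeline.*

**Example 2 (Example 1 continued).** For Fig. 1 we obtain span $O(n)$. For $\mathsf{del}\circ\mathsf{flat}$ we obtain span $O(\mathrm{ht}(t)+k)$, where $k$ is the number of $\mathsf A$-leaves. On a balanced tree with few such leaves, the gain is exponential. The intermediate list cannot even be built within this span, since a parallel step adds only a constant to the height of a term.

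We therefore build no intermediate result. Instead we keep a *cursor* into the output and generate the output from the root downwards. In Example 2, one step down in the output is a jump over arbitrarily many $\mathsf b$'s in the intermediate list. For an induction over the stages, cursors must support such jumps too.

We specify jumps in monadic second-order logic (MSO) over trees, with predicates for the labels and the $i$-th child relations. The induction will also need a cursor to hold *two* positions.

**Definition 3 (Cursor Structure, Navigable).** Let $\tau:\mathcal T(\Sigma)\to\mathcal T(\Delta)$, and let $\Psi$ be a finite set of MSO formulas $\varphi(x,y,z)$ over $\Delta$. A *cursor structure* for $\tau$ and $\Psi$ specifies, for each $t$ and all positions $\pi,\pi'$ of $\tau(t)$, a set of values called *cursors for $(\pi,\pi')$*. It provides a program with the following procedures.

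- $\mathsf{init}(t)$ returns a cursor for $(\varepsilon,\varepsilon)$, with work $O(|t|)$ and span $O(\mathrm{ht}(t))$.
- For each $\varphi\in\Psi$ there are two constant-time *moves*. Given a cursor for $(\pi,\pi')$, they return a cursor for $(\rho,\pi')$ and for $(\pi,\rho)$, respectively, for some $\rho$ with $\tau(t)\models\varphi(\pi,\pi',\rho)$. If there is no such $\rho$, they report failure.

The constants are independent of $t$. We call $\tau$ *navigable* if a cursor structure can be constructed for every finite $\Psi$.

The formula $\psi(x,y)\wedge z=x$ tests a property $\psi$. Since cursors are values, a cursor remains usable after a move.

**Theorem 2 (Constant-Time Navigation).** *Every pipeline is navigable.*

Theorem 1 follows at once. Take a cursor structure with a procedure $\mathsf{label}$, which returns a constant $\hat d$ naming the symbol $d$ at the first position, and with moves $\mathsf{child}_i$, which send this position to its $i$-th child. Add the rules

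$$
\begin{aligned}
\mathsf{main}(x)&\to\mathsf{gen}(\mathsf{init}(x))\\
\mathsf{gen}(x)&\to\mathsf{emit}(\mathsf{label}(x),x)\\
\mathsf{emit}(\hat d,x)&\to d(\mathsf{gen}(\mathsf{child}_1(x)),\dots,\mathsf{gen}(\mathsf{child}_k(x)))\qquad(d\in\Delta\text{ of arity }k).
\end{aligned}
$$

Let $u$ be the subterm of $\tau(t)$ at the first position of a cursor. By (1) and induction on $u$, $\mathsf{gen}$ turns this cursor into $u$ with work $O(|u|)$ and span $O(\mathrm{ht}(u))$. Adding the cost of $\mathsf{init}$ gives Theorem 1.

## 4 From Catenable Words to Cursors

We now prove Theorem 2. We view trees as unfoldings of acyclic graphs, so that positions are paths in a graph. A cursor stores a bounded number of paths, and a move cuts and concatenates them. We first provide these two operations for words.

**Definition 4 (Summary).** For a finite monoid $N$, let $M$ be the monoid $N\times 2^N$ with unit $(1,\emptyset)$ and product

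$$(g,S)(g',S')=(gg',\;Sg'\cup gS').$$

An *item* $a$ is a value with a component $[a]\in M$. The *summary* $[w]$ of a word $w$ of items is the product of these components. We write $[w]=(g(w),S(w))$, and likewise $m=(g(m),S(m))$ for $m\in M$.

One may read $g(w)$ as the effect of $w$, and $S(w)$ as its possible effects when one item carries a mark. For all words $w_1,\dots,w_n$,

$$S(w_1\cdots w_n)=\bigcup_{j}\,g(w_1\cdots w_{j-1})\,S(w_j)\,g(w_{j+1}\cdots w_n).\tag{2}$$

**Lemma 1 (Catenable Words).** *For each finite monoid $N$, words of items have a representation with constant-time procedures for*

*(a) forming the empty word and one-item words, and reading the summary;*

*(b) concatenation;*

*(c) splitting: given $w$ and $s\in S(w)$, return words $w',w''$ and an item $a$ with $w=w'aw''$ and $s\in g(w')S(a)g(w'')$.*

The representation is a factorisation of bounded depth, in the spirit of Simon [23], with a deque at each node. The key fact is that a suitable splitting point can always be found within two entries of an end of the deque.

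A *term graph* $D$ over $\Delta$ is a finite acyclic graph with a root. Each vertex $v$ has a label $\mathrm{lab}(v)\in\Delta$, of arity $k$ say, and successors $v.1,\dots,v.k$. An *edge* is a pair $(v,i)$, and a *path* is a possibly empty sequence of consecutive edges. The *unfolding* $\mathrm{unf}(D,v)$ is the tree $\mathrm{lab}(v)(\mathrm{unf}(D,v.1),\dots,\mathrm{unf}(D,v.k))$. Its positions correspond to the paths from $v$. We write $\mathrm{unf}(D)$ for the unfolding at the root.

Let $\mathcal A=(Q,\delta)$ be a complete deterministic bottom-up tree automaton over $\Delta\times 2^{\{x,y,z\}}$. We call $x,y,z$ *marks*. For a term graph $D$ we use the following data.

- $\alpha(v)$ is the state of $\mathcal A$ on $\mathrm{unf}(D,v)$ without marks.
- $\zeta(v)$ is the state when the only mark is $z$, placed at the root.
- $\beta(v)$ is the set of states obtained when the only mark is $z$, placed at any one position.
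- For an edge $e=(v,i)$, the map $g_e:Q\to Q$ is given by $g_e(q)=\delta((\mathrm{lab}(v),\emptyset),\alpha(v.1),\dots,q,\dots,\alpha(v.k))$, with $q$ in place of $\alpha(v.i)$.
- $S_e$ is the set of maps obtained from this expression by one change: either $\emptyset$ becomes $\{z\}$, or one $\alpha(v.j)$ with $j\ne i$ becomes an element of $\beta(v.j)$.

In particular,

$$\beta(v)=\{\zeta(v)\}\cup\bigcup_i g_{(v,i)}(\beta(v.i)).\tag{3}$$

Take $N=Q^Q$ with $(gg')(q)=g(g'(q))$. Give each edge the summary $(g_e,S_e)$, and each path $P$ the product of the summaries of its edges. Consider an occurrence of $P$ in the unfolding, from position $\kappa$ down to $\kappa'$. Its *region* consists of the positions that have prefix $\kappa$ but not prefix $\kappa'$. If the region has no mark, $g(P)$ maps the state at $\kappa'$ to the state at $\kappa$. By (2), $S(P)$ consists exactly of the maps that arise when a single mark $z$ is placed in the region.

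**Definition 5 (Path Structure).** Let $(D_t)_{t\in\mathcal T(\Sigma)}$ be a family of term graphs. A *path structure* for this family and $\mathcal A$ represents vertices and paths of $D_t$ by values, not necessarily uniquely. It computes the root of $D_t$ from $t$ with work $O(|t|)$ and span $O(\mathrm{ht}(t))$. It also has constant-time procedures for the following tasks.

- **(P1)** Given $v$, return $\mathrm{lab}(v)$, $\alpha(v)$, $\beta(v)$, the successors $v.i$ and the one-edge paths $(v,i)$.
- **(P2)** Form the empty path, read the summary of a path, and concatenate consecutive paths.
- **(P3)** Given $P$ and $s\in S(P)$, return $P',v,i,P''$ with $P=P'(v,i)P''$ and $s\in g(P')S_{(v,i)}g(P'')$.
- **(P4)** Given $v$ and $q\in\beta(v)$, return a path $P$ from $v$ and its end vertex $v'$ with $g(P)(\zeta(v'))=q$.

**Lemma 2 (From Paths to Cursors).** *If a path structure for $(D_t)_t$ can be constructed for every $\mathcal A$, then $t\mapsto\mathrm{unf}(D_t)$ is navigable.*

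For the input tree itself, all answers to (P4) can be tabulated in one bottom-up pass. This is the only preprocessing in the whole construction.

**Lemma 3 (Navigating the Input).** *The identity on $\mathcal T(\Sigma)$ is navigable.*

For later trees, we cannot afford a table. We use instead that their graphs are definable in the preceding tree.

**Definition 6 (Graph Definition, cf. [6]).** Fix a finite set of *tags*. An *object* of a tree $T$ is a pair of a position and a tag. A relation on objects is *definable* if it is given by MSO formulas, one for each choice of tags. A *graph definition* $\Phi$ consists of a set of tags and such formulas for a set of vertices, their labels, the successor relations and a root. It is *valid* on $T$ if these formulas describe a term graph, which we call $\Phi(T)$.

**Lemma 4 (Closure under Unfolding).** *If $\tau$ is navigable and $\Phi$ is valid on every $\tau(t)$, then $t\mapsto\mathrm{unf}(\Phi(\tau(t)))$ is navigable.*

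The paths needed for (P4) follow a deterministic, definable strategy. Such a path, however long, is determined by its two ends and finite information about the strategy. It is thus represented by one cursor into $\tau(t)$, and moving the ends of this cursor cuts the path. This is why cursors hold two positions.

The last ingredient is a known decomposition [6,10,12]. We prove it in the appendix in the form that we need.

**Lemma 5 (A Stage Is Two Unfoldings).** *For each stage, with function $\tau$, one can construct graph definitions $\Phi_1,\Phi_2$ with the following property. For every input $t$, $\Phi_1$ is valid on $t$, $\Phi_2$ is valid on $E=\mathrm{unf}(\Phi_1(t))$, and $\tau(t)=\mathrm{unf}(\Phi_2(E))$.*

Theorem 2 follows by starting from Lemma 3 and applying Lemma 4 twice for each stage.

## 5 Lower Bounds and Limits

For a TRS $\mathcal R$ that computes $\tau$ and for $h\ge1$, let

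$$\mathrm{sp}_{\mathcal R}(h)=\max_{\mathrm{ht}(t)\le h}\mathrm{span}(\mathsf{main}(t)),\qquad H_\tau(h)=\max_{\mathrm{ht}(t)\le h}\mathrm{ht}(\tau(t)).$$

**Theorem 3 (Lower Bounds on Span).** *Let $\mathcal R$ compute a function $\tau$, and let $b$ bound the heights of both sides of its rules.*

*(a) For all $t$, we have $\mathrm{ht}(\tau(t))\le\mathrm{ht}(t)+1+b\cdot\mathrm{span}(\mathsf{main}(t))$.*

*(b) If $\mathcal R$ is left-linear and $\mathrm{sp}_{\mathcal R}$ is unbounded, then $\mathrm{sp}_{\mathcal R}(h)\ge\lfloor(h-1)/b\rfloor$ for all $h\ge1$.*

Under the assumptions of (b), the two parts give $h+H_\tau(h)\le 3b\cdot\mathrm{sp}_{\mathcal R}(h)+2b+1$. This matches Theorem 1 for each individual function.

**Corollary 1 (Optimal Span).** *Let $\mathcal P$ be the program of Theorem 1 for a pipeline $\tau$. Then $\mathrm{sp}_{\mathcal P}(h)\in O(h+H_\tau(h))$. Every left-linear TRS $\mathcal R$ that computes $\tau$ either has bounded span or satisfies $\mathrm{sp}_{\mathcal R}(h)\in\Omega(h+H_\tau(h))$.*

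The exception is needed for functions such as the identity. We do not claim that the work is optimal in the same sense. It is the cost of reading the input and writing the output as trees, but a duplicating TRS may produce a large output in few steps.

Theorem 3(a) needs no assumption on the TRS. With Theorem 1, it turns a question about all equivalent TRSs into a question about output height.

**Corollary 2 (Deciding Parallelisability).** *Let $\tau$ be a pipeline, and let $B(t)\ge\mathrm{ht}(t)$. Some TRS computes $\tau$ with span $O(B(t))$ iff $\mathrm{ht}(\tau(t))\in O(B(t))$. If $\tau$ is a single stage, then*

*(a) it is decidable whether some TRS computes $\tau$ with span $O(\mathrm{ht}(t))$;*

*(b) one can compute the least integer $k\ge1$ such that some TRS computes $\tau$ with span $O(|t|^k)$, or determine that there is none.*

For (a), we use that $\mathrm{ht}(\tau(t))\in O(\mathrm{ht}(t))$ is decidable for macro tree transducers [15]. For (b), we use that their maximal output height on inputs of size at most $n$ is either exponential or $\Theta(n^k)$ for some $k\in\mathbb N$, and that the case and the degree are computable [14, Theorem 1.8].

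**Example 3 (Matching on Accumulators Cannot Be Allowed).** By the time hierarchy theorem, there is a language $L\notin\mathrm P$ that a one-tape Turing machine decides within $k^{n+1}$ steps, for some constant $k$. Non-recursive rules for a symbol $\mathsf{step}$ perform one transition by matching on an encoded configuration, and leave halting configurations unchanged. Encode words as unary terms, and add the following rules, with $k$ nested calls each and with $c$ ranging over the letters:

$$\mathsf{run}(c(x),y)\to\mathsf{run}(x,\cdots\mathsf{run}(x,y)\cdots),\qquad\mathsf{run}(\mathsf{Nil},y)\to\mathsf{step}(\cdots\mathsf{step}(y)\cdots).$$

On a word of length $n$, $\mathsf{run}$ performs $k^{n+1}$ transitions. So structural recursion with matching on accumulators computes the characteristic function of $L$. A program with linear work can be simulated in polynomial time by graph rewriting [9]. Hence the conclusion of Theorem 1 fails for this function.

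## 6 Related Work, Conclusion, and Future Work

*Related work.* The cost model is that of [3,4], and goes back to work and depth for functional languages [5]. The techniques of [3,4] apply to arbitrary TRSs and bound the span of the given rules. Our method applies to a restricted class and replaces the rules.

Maneth [21] and Engelfriet, Inaba and Maneth [10] evaluate compositions of deterministic macro tree transducers in time $O(|t|+|\tau(t)|)$ on a sequential RAM. They prune the intermediate trees to linear size and then build them. Their bound concerns the size of these trees and not their height. Theorem 1 attains the same bound on work in a purely functional model, and bounds the span as well.

Morihata [22] obtains cost-optimal parallel evaluation for macro tree transformations of linear size increase, using parallel tree contraction. Tree contraction accesses all nodes at once and can run in less time than the height of the tree. Theorem 3 limits this in rewriting, so the two time bounds are not directly comparable.

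Lemma 1 adapts the induction on ideals that underlies factorisation forests [23]. Static factorisations are a known tool for answering MSO queries in constant time or with constant delay [7,8,18]. We need to concatenate and split them persistently, for which we use the deques of Kaplan and Tarjan [17]. Storing a path as a sequence of deterministic runs, each given by its ends, is an idea from constant-time traversal of grammar-compressed strings and trees [16,19]. See [20] for MSO enumeration on such trees. Those results treat one level of compression. The new point here is that two-position MSO navigation is *preserved* by definable unfolding, so the construction can be iterated.

*Conclusion and future work.* For pipelines of total deterministic macro tree transducers, neither accumulators nor intermediate results force sequential evaluation. A compiler can always reach a span proportional to the heights of input and output, with linear work.

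The construction converts MSO formulas into automata at every stage. We have no elementary bound on its constants in the number of stages, and we have not implemented it. Finding subclasses with practical constants is a natural next step. We also leave open whether Theorem 1 extends to simply typed higher-order structural recursion without the safety restriction.

## A Proofs

### A.1 Proof of Lemma 1

For $m\in M$ let $I(m)=MmM$ be its ideal, and write $I(w)$ for $I([w])$. If $w'$ is a factor of $w$, then $I(w)\subseteq I(w')$. We use the standard stability property of finite monoids:

$$I(mm')=I(m)\ \Rightarrow\ m\in mm'M,\qquad I(m'm)=I(m)\ \Rightarrow\ m\in Mm'm.\tag{4}$$

For the first implication, write $m=\ell mm'\ell'$. Then $m=\ell^n m(m'\ell')^n$ for all $n$. Choosing $n\ge1$ such that $(m'\ell')^n$ is idempotent gives $m=m(m'\ell')^n$. The second implication is symmetric.

*Representation.* The empty word is a constant. A non-empty word $w$ is either a *leaf*, which holds one item, or a *node*. A node holds $[w]$ and a deque of $n\ge2$ represented non-empty words $w_1,\dots,w_n$ with $w=w_1\cdots w_n$, such that for $J=I(w)$:

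- **(I1)** each $w_j$ is a leaf or satisfies $I(w_j)\supsetneq J$;
- **(I2)** $I(w_jw_{j+1})=J$ for all $j<n$.

Part (a) is immediate. All calculations in $M$ below are table look-ups.

*Concatenation.* Let $w,w'$ be non-empty, and let $J=I(ww')$. If $w$ is a node with $I(w)=J$, let $L$ be its deque. Otherwise let $L$ be the deque with the single entry $w$. Define $L'$ likewise from $w'$. Both deques satisfy (I1) and (I2) for $J$. Let $p$ be the last entry of $L$ and $p'$ the first entry of $L'$.

If $I(pp')=J$, the concatenation of $L$ and $L'$ is a valid deque for $ww'$.

Otherwise $I(pp')\supsetneq J$. Remove $p$ and $p'$, concatenate them recursively, and join the remaining deques with the result between them. The new entry satisfies (I1). Together with either neighbour, it forms a factor of $ww'$ that contains two formerly adjacent entries of $L$ or of $L'$. This factor therefore has ideal $J$, so (I2) holds. At least two entries remain, since otherwise $pp'=ww'$.

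There is at most one recursive call, and its ideal is strictly larger. So the recursion has depth at most $|M|$, and Proposition 1 gives (b).

*Removing an end entry.* Let $w=w_1\cdots w_n$ be a node with ideal $J$. We can obtain a representation of $w_2\cdots w_n$ in constant time. For $n=2$ it is $w_2$. For $n\ge3$, this word contains $w_2w_3$ and so has ideal $J$. Hence the shortened deque is valid, and we only need the new summary. Since $I(w_1w_2w_3)=J=I(w_2w_3)$, property (4) gives $\ell\in M$ with $\ell[w_1w_2w_3]=[w_2w_3]$. We find such an $\ell$ from the first three entries. Then $[w_2\cdots w_n]=\ell[w]$. Removing the last entry is symmetric.

*Splitting.* A leaf is split with $w'$ and $w''$ empty. For a node, call $j$ *good* if

$$s\in g(w_1\cdots w_{j-1})\,S(w_j)\,g(w_{j+1}\cdots w_n).$$

We claim that one of $1,2,n-1,n$ is good. By (2), some $j$ is good, so we may assume $n\ge5$ and $j\le n-2$. Put

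$$m=[w],\qquad p=[w_1w_2],\qquad r=[w_3\cdots w_n],\qquad e=[w_{n-1}w_n].$$

By (I2) and (4), there are $\ell,\ell'\in M$ with $p=m\ell$ and $e=\ell'm$. As $pr=m$, we get

$$e\ell r=\ell'm\ell r=\ell'pr=\ell'm=e.$$

Since $j\le n-2$, we have $s\in N\,g(e)$, and therefore $s\,g(\ell)\,g(r)=s$. On the other hand, $s\in S(m)$ implies $s\,g(\ell)\in S(m\ell)=S(p)$. Thus $s\in S(p)\,g(r)$. By (2), index 1 or 2 is good, which proves the claim.

By removing end entries, write $w$ as a product of at most five represented words, which include the first two and the last two entries. From their summaries, find a good $j\in\{1,2,n-1,n\}$ and an element $s'\in S(w_j)$ that witnesses it. Split $w_j$ recursively with $s'$, and concatenate the parts on each side of the item found. By (I1), the recursive call concerns a leaf or a strictly larger ideal. Its depth is therefore bounded, which gives (c). ∎

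### A.2 Proof of Lemma 2

Given $\Psi$, construct by [24] an automaton $\mathcal A=(Q,\delta)$ and sets $Q_\varphi\subseteq Q$, for $\varphi\in\Psi$, with the following property. A tree satisfies $\varphi(\pi,\pi',\rho)$ iff $\mathcal A$ reaches a state in $Q_\varphi$ when $x,y,z$ are placed at $\pi,\pi',\rho$. Take a path structure for $\mathcal A$, and let $u=\mathrm{unf}(D_t)$.

*Skeletons.* Suppose that some positions of $u$ carry marks. Let $K$ be a set of positions that contains $\varepsilon$ and the marked positions and is closed under longest common prefixes. A *skeleton* for $K$ is a tree of records, one for each $\kappa\in K$. The record of $\kappa$ holds the corresponding vertex $v_\kappa$ of $D_t$, the marks at $\kappa$, and one *slot* for each child $\kappa i$.

If no element of $K$ has prefix $\kappa i$, the slot is empty. Otherwise, one such element $\kappa'$ is a prefix of all the others. The slot then holds the record of $\kappa'$ and the path of $D_t$ that leads from position $\kappa i$ to position $\kappa'$. The region of this path has no mark. Positions themselves are not stored.

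A cursor for $(\pi,\pi')$ is a skeleton with $x$ at $\pi$ and $y$ at $\pi'$, for the smallest possible $K$. This set has at most four elements. The procedure $\mathsf{init}$ computes the root of $D_t$ and returns a single record with both marks.

The state of $\mathcal A$ at the root can be computed bottom-up on a skeleton. An empty slot $i$ of $\kappa$ contributes $\alpha(v_\kappa.i)$. A slot with path $P$ contributes $g(P)(q)$, where $q$ is the state at the record that it holds. By (P1) and (P2), this takes constant time when $K$ is bounded.

*Finding a witness.* Consider a move for $\varphi$. By looking at the longest prefix of a position $\rho$ in $K$, we see that $\rho$ falls under one of three cases. In each case we can compute all root states that result from placing $z$ at such a position.

1. $\rho\in K$. Add $z$ to its record.
2. $\rho$ has a prefix $\kappa i$ whose slot is empty. Use an element $q\in\beta(v_\kappa.i)$ instead of $\alpha(v_\kappa.i)$.
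3. $\rho$ lies in the region of a stored path $P$. Use an element $s\in S(P)$ instead of $g(P)$.

There are boundedly many choices, and we try them all. If none yields a state in $Q_\varphi$, there is no witness and the move fails. Otherwise, fix a successful choice.

In case 1, we have a skeleton with $z$ on a witness.

In case 2, apply (P4) to $v_\kappa.i$ and $q$. Fill the slot with the returned path and with a new record for its end vertex, marked $z$. The slot now contributes $q$, so $z$ is on a witness.

In case 3, apply (P3) to obtain $P=P'(v,i)P''$. Insert a new record for this occurrence of $v$. It is reached by $P'$, its slot $i$ holds $P''$ and the old lower record, and its other slots are empty. We have $s=g(P')s'g(P'')$ for some $s'\in S_{(v,i)}$. By the definition of $S_{(v,i)}$, case 1 or case 2 now succeeds at the new record, and we continue with that case.

*Restoring a cursor.* Erase the old mark $x$ or $y$, according to the move, and rename $z$ to it. Then repeatedly remove any unmarked record, other than the root, that has at most one non-empty slot. If it has none, empty the slot that holds it. If it has one, say slot $i$, join the path above it, its edge $(v,i)$ and the path in that slot by (P1) and (P2). Only the root, the marked positions and their longest common prefix remain. There were never more than six records, so the whole move takes constant time. ∎

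### A.3 Proof of Lemma 3

Regard $t$ as a term graph $D_t$, and fix $\mathcal A$. By Lemma 2, it suffices to give a path structure. By induction from the leaves, define for each vertex $v$ the values

$$R(v)=\langle\mathrm{lab}(v),R^+(v.1),\dots,R^+(v.k)\rangle,\qquad R^+(v)=\langle R(v),\alpha(v),\beta(v),\mathit{table}(v)\rangle.$$

We represent $v$ by $R(v)$. An edge $(v,i)$ is an item that holds $R(v)$, $i$ and the summary of the edge. A path is a word of such items, as in Lemma 1. The table holds an answer to (P4) for each $q\in\beta(v)$.

A constant-time procedure $\mathsf{ext}$ computes $R^+(v)$ from $R(v)$. It obtains $\alpha(v)$, $\zeta(v)$, $\beta(v)$ and the summaries of the edges at $v$ from the data of the children. If $q=\zeta(v)$, the table entry for $q$ is the empty path with end $R(v)$. Otherwise, (3) gives $i$ and $q'\in\beta(v.i)$ with $g_{(v,i)}(q')=q$. The entry for $q$ is then the entry for $q'$ in $\mathit{table}(v.i)$, with the edge $(v,i)$ prepended to its path. There is no circularity, since these entries refer to $R(v)$ and not to $R^+(v)$.

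Now $\mathsf{ext}$ gives (P1) and (P4), and Lemma 1 gives (P2) and (P3). For each $c\in\Sigma$, add the rule

$$\mathsf{prep}(c(x_1,\dots,x_k))\to\mathsf{ext}(\langle\hat c,\mathsf{prep}(x_1),\dots,\mathsf{prep}(x_k)\rangle).$$

By (1), $\mathsf{prep}(t)$ evaluates to $R^+(\varepsilon)$ with work $O(|t|)$ and span $O(\mathrm{ht}(t))$. Its first component is the root. ∎

### A.4 Proof of Lemma 4

Let $T=\tau(t)$ and $D_t=\Phi(T)$, and fix $\mathcal A$. Again it suffices to give a path structure.

*Definability.* We enlarge the set of tags as needed, so that a vertex together with an element of a fixed finite set is an object of $T$. All formulas will be independent of $t$. Definable relations are closed under Boolean operations and under quantification over objects and over sets of objects, using one set variable per tag. Hence they are closed under reflexive-transitive closure.

The functions $\alpha$, $\zeta$ and $\beta$ are definable. Indeed, as $D_t$ is acyclic, they form the unique labelling of its vertices that satisfies the transitions of $\mathcal A$ and equation (3). The summaries of edges are therefore definable too.

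We *hold* a pair of objects by storing their tags and a cursor into $T$ for their positions. For a held pair, we can evaluate a fixed definable property in constant time. We can also replace either component by an object that is a fixed definable function of the pair. To do so, we try the move for each possible tag of the result. Only finitely many properties and functions occur below, and they depend only on $\Phi$ and $\mathcal A$. So a single cursor structure for $\tau$ supports them all.

*Runs.* A *goal* is an object $\gamma=(v,q)$ with $q\in\beta(v)$. It is *final* if $q=\zeta(v)$. Otherwise, by (3), there is a pair $(i,q')$ with $q'\in\beta(v.i)$ and $g_{(v,i)}(q')=q$. Take the least such pair in a fixed order, and put

$$\mathrm{next}(\gamma)=(v.i,q'),\qquad\mathrm{edge}(\gamma)=(v,i).$$

By acyclicity, iterating $\mathrm{next}$ from $\gamma$ reaches a final goal $\mathrm{last}(\gamma)$. The functions $\mathrm{next}$, $\mathrm{edge}$ and $\mathrm{last}$ are definable.

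A *run* is a pair of goals $(\gamma,\gamma')$ with $\gamma'=\mathrm{next}^n(\gamma)$ for some, necessarily unique, $n\ge0$. It denotes the path

$$P(\gamma,\gamma')=\mathrm{edge}(\gamma)\,\mathrm{edge}(\mathrm{next}(\gamma))\cdots\mathrm{edge}(\mathrm{next}^{n-1}(\gamma)).$$

This path has summary $m$ iff $(\gamma',m)$ is reachable from $(\gamma,1_M)$ under the definable map $(\eta,m')\mapsto(\mathrm{next}(\eta),m'[\mathrm{edge}(\eta)])$. So the summary of a run is definable, and it can be computed in constant time for a held run.

*The path structure.* A vertex is represented by a held pair with that vertex as its first component. An item is either an edge, given by a represented vertex and an index, or a held run. It also stores the summary of the path that it denotes. A path is represented by a word of items whose paths concatenate to it, stored as in Lemma 1.

The root of $D_t$ is obtained from $\mathsf{init}(t)$ in constant time. Task (P1) only involves definable functions, and (P2) follows from Lemma 1.

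For (P4), let $\gamma=(v,q)$, and obtain the held run $(\gamma,\mathrm{last}(\gamma))$. Return it as a one-item word $P$, together with the vertex $v'$ of $\mathrm{last}(\gamma)$. Induction along the run gives $g(P)(\zeta(v'))=q$.

For (P3), split the word as $w'aw''$ by Lemma 1, and choose $s'\in S(a)$ with $s=g(w')s'g(w'')$. If $a$ is an edge, we are done. Otherwise, $a$ is a run $(\gamma,\gamma')$. By (2), some goal $\eta\ne\gamma'$ on this run satisfies

$$s'\in g(P(\gamma,\eta))\;S_{\mathrm{edge}(\eta)}\;g(P(\mathrm{next}(\eta),\gamma')).$$

For each of the finitely many $s'\in N$, the first such $\eta$ is a definable function of $(\gamma,\gamma')$. From the held pair $(\gamma,\gamma')$ we thus obtain the held pairs $(\gamma,\eta)$, $(\eta,\gamma')$ and $(\mathrm{next}(\eta),\gamma')$ in constant time. The second of these yields the vertex and the index of $\mathrm{edge}(\eta)$. Return them, with $P'$ the word $w'$ followed by the run $(\gamma,\eta)$, and with $P''$ the run $(\mathrm{next}(\eta),\gamma')$ followed by $w''$. ∎

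### A.5 Proof of Lemma 5

*First unfolding.* Extend $\Delta$ by constants $\mathsf Y_j$ and by symbols $\mathsf{Call}_m$ of arity $m+1$, up to the largest number of accumulators. For $f\in F$ and $t=c(t_1,\dots,t_k)$, define $E(f,t)$ by translating the right-hand side of the rule for $f$ and $c$. Replace $y_j$ by $\mathsf Y_j$, keep the symbols of $\Delta$, and replace each call $f'(x_i,r_1,\dots,r_m)$ by $\mathsf{Call}_m(E(f',t_i),r_1',\dots,r_m')$, where $r'_j$ is the translation of $r_j$.

The vertices of $\Phi_1(t)$ are the triples $(\pi,f,\omega)$. Here $\pi$ is a position of $t$, and $\omega$ is a position, not occupied by any $x_i$, of the right-hand side for $f$ and the symbol at $\pi$. Labels are as in the translation. Successors follow the right-hand side, except that the first successor of a call $f'(x_i,\dots)$ is $(\pi i,f',\varepsilon)$. The root is $(\varepsilon,f_0,\varepsilon)$. This graph is definable and acyclic, and its unfolding is $E=E(f_0,t)$.

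Define $\mathrm{ev}(\mathsf Y_j)=y_j$, let $\mathrm{ev}$ commute with the symbols of $\Delta$, and put

$$\mathrm{ev}(\mathsf{Call}_m(e_0,\dots,e_m))=\mathrm{ev}(e_0)\{y_j\mapsto\mathrm{ev}(e_j)\mid 1\le j\le m\}.$$

By induction on $t$, with an inner induction on right-hand sides, $\mathrm{ev}(E(f,t))$ is the normal form of $f(t,y_1,\dots,y_m)$. Hence $\tau(t)=\mathrm{ev}(E)$.

*Second unfolding.* The *binder* of a position $\pi$ of $E$ is the longest position $\kappa$ with a $\mathsf{Call}$ label such that $\kappa1$ is a prefix of $\pi$, if there is one. By construction, and since $f_0$ has no accumulator, each position labelled $\mathsf Y_j$ has a binder $\kappa$, labelled $\mathsf{Call}_m$ with $m\ge j$. For such a position put $\mathrm{jump}(\pi)=\kappa(j+1)$. For a position with a $\mathsf{Call}$ label put $\mathrm{jump}(\pi)=\pi1$.

Order the positions in postorder, visiting children from right to left. The children of $\pi$ precede $\pi$, and so does $\mathrm{jump}(\pi)$. Thus zero or more jumps lead from each $\pi$ to a position $\mathrm{res}(\pi)$ with a label in $\Delta$. Let the vertices of $\Phi_2(E)$ be the positions with labels in $\Delta$. The root is $\mathrm{res}(\varepsilon)$, and the $i$-th successor of $\pi$ is $\mathrm{res}(\pi i)$. This graph is acyclic, and it is definable by transitive closure.

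Finally, define $\mathrm{val}(\pi)=\mathrm{ev}(E|_\pi)\theta_\pi$ by induction along the order. Here $\theta_\pi$ is empty if $\pi$ has no binder, and it maps each $y_j$ with $j\le m$ to $\mathrm{val}(\kappa(j+1))$ if $\pi$ has a binder $\kappa$ labelled $\mathsf{Call}_m$.

- If $\pi$ is labelled $d\in\Delta$, its children have the same binder as $\pi$, so $\mathrm{val}(\pi)=d(\mathrm{val}(\pi1),\dots,\mathrm{val}(\pi k))$.
- If $\pi$ is labelled $\mathsf Y_j$, then $\mathrm{val}(\pi)=\mathrm{val}(\mathrm{jump}(\pi))$ by definition.
- If $\pi$ is labelled $\mathsf{Call}_m$, then $\pi2,\dots,\pi(m+1)$ have the same binder as $\pi$, while $\pi1$ has binder $\pi$. The variables of $\mathrm{ev}(E|_{\pi1})$ are among $y_1,\dots,y_m$. Composing the substitutions gives $\mathrm{val}(\pi)=\mathrm{val}(\pi1)=\mathrm{val}(\mathrm{jump}(\pi))$.

By induction along the order, $\mathrm{unf}(\Phi_2(E),\mathrm{res}(\pi))=\mathrm{val}(\pi)$. For $\pi=\varepsilon$, this is $\mathrm{ev}(E)=\tau(t)$. ∎

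### A.6 Proof of Theorem 3

For (a), contracting a redex increases its height by at most $b$. The redexes of a $\rightrightarrows$-step are at parallel positions, so the step increases the height of the whole term by at most $b$. The start term has height $\mathrm{ht}(t)+1$.

For (b), call a term *$k$-guarded* if no variable occurs at distance at most $k$ below a defined symbol. Let $s$ be $k$-guarded with $k\ge b$, and let $\theta$ map its variables to trees over $\Sigma$.

Every redex of $s\theta$ is rooted at a defined symbol of $s$. Matching a linear left-hand side there only inspects symbols at distance less than $b$, and these belong to $s$. Hence $s$ and $s\theta$ have the same redex positions, with the same applicable rules. So the $\rightrightarrows$-steps from $s\theta$ are exactly the $\theta$-instances of those from $s$.

Moreover, if $s\rightrightarrows s'$, then $s'$ is $(k-b)$-guarded. Indeed, a variable occurrence inside a contracted redex lies at depth greater than $k-b$ in a subterm bound by the matcher, and such subterms are copied unchanged. The ancestors of all other variable occurrences are unaffected.

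Let $n=\lfloor(h-1)/b\rfloor$. Since the span is unbounded, there is an input $t$ with $\mathrm{span}(\mathsf{main}(t))\ge n$. Obtain $\hat t$ by replacing the subterms of $t$ at positions of length $h-1$ by fresh variables. Obtain $t'$ by replacing these variables by a constant of $\Sigma$. Then $\mathrm{ht}(t')\le h$, and $\mathsf{main}(\hat t)$ is $(h-1)$-guarded.

As $nb\le h-1$, the two observations above apply to $n$ consecutive steps. A sequence of length $n$ from $\mathsf{main}(t)$ therefore gives one from $\mathsf{main}(\hat t)$, and thus one from $\mathsf{main}(t')$. Hence $\mathrm{sp}_{\mathcal R}(h)\ge n$. ∎
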